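# A Short Proof of the Learning Curves of Spectral Algorithms in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Lin, Xia and Huang (2026) determined the order of the conditional excess risk of spectral algorithms with inner-product kernels on the sphere when $n\asymp d^\gamma$ and $\lambda\asymp d^{-u}$. We give a short proof of their theorem for every $\gamma>0$, every $u\in(0,\infty]$, every source exponent $s\ge0$ and every qualification. The main tool is a sampling inequality, which bounds the $L^2$ norm of a function by its empirical norm plus $n^{-1/2}$ times its kernel norm. It reduces the effect of the filter on the bias to a scalar inequality and the second moment of an average. One argument then covers strong regularization, weak regularization and interpolation, whether or not $\gamma$ is an integer. It also gives the risk order for every target bounded in $L^2$.

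## 1 Introduction

In nonparametric regression one observes noisy values $y_i=f_\star(x_i)+\epsilon_i$ at $n$ random points and seeks an estimator $\hat f$ with small excess risk $\|\hat f-f_\star\|_{L^2}^2$. A spectral algorithm builds $\hat f$ by applying a regularized inverse, called a filter, to a kernel matrix. Kernel ridge regression (KRR), iterated ridge, gradient flow and gradient descent are the standard examples.

In fixed dimension, these estimators are usually analyzed by comparing the empirical covariance operator with its population version, which requires the regularization $\lambda$ to be large enough. In large dimensions, where $n\asymp d^\gamma$, even the interpolant at $\lambda=0$ can predict well, so the whole regularization path is of interest.

Lu et al. (2026, Theorem 3.1) found the risk order along this path for inner-product kernels on the sphere. Their answer is a single formula. Its proof uses operator approximations for strong regularization and kernel-matrix approximations for weak regularization, with further arguments for $\gamma<1$ and for integer $\gamma$. These parts are joined by a case analysis of the optimal tuning exponents. This suggests a question:

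> *Can the whole learning curve be derived from one argument?*

We show that it can. The contributions are the following.

- Theorem 3.1, the theorem of Lu et al. (2026), is proved in its full range. Beyond standard facts on spherical harmonics and Mercer kernels, we quote only hypercontractivity on the sphere and the symmetrization–contraction inequality.
- Theorem 3.2, from which Theorem 3.1 is deduced, gives the risk order for each $L^2$-bounded target. It needs no source or nondegeneracy condition.

Section 2 gives the setting, and Section 3 states the results and explains the method. The appendices contain complete proofs.

### 1.1 Literature review

Ghorbani et al. (2021) described inner-product kernel matrices in the polynomial regime. Zhang et al. (2024) obtained the risk order of interpolation, and Lu et al. (2024) studied optimally tuned spectral algorithms using the contour method of Li et al. (2024). The closest work is Lu et al. (2026). We take from it the statement, the assumptions and the degree at which the target is split. We know of no other proof of the full theorem.

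Risk formulas with a head and a tail term for both bias and variance, as in Theorem 3.2, are known in linear regression. Tsigler and Bartlett (2023) treat ridge regression. Lecué et al. (2025) treat analytic filters, with a kernel version that needs a lower bound on $\lambda$. Kim et al. (2026) treat general filters through matrix divided differences and Schur multipliers, and Cheng (2026) derives deterministic equivalents. The two-sided results in these works assume sub-Gaussian whitened features, together with independence or a concentration property. Spherical harmonics are neither independent nor uniformly sub-Gaussian.

Several of our ingredients have precedents.

- Lemma 3.3 applies the small-ball idea of Koltchinskii and Mendelson (2015), which Liang et al. (2020) used for kernel matrices. Sampling inequalities of this shape are familiar in scattered data approximation (Wendland and Rieger, 2005).
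- Lemma 3.4 is known. Our proof is a condensed form of the moment argument of Ghorbani et al. (2021, Proposition 3); see also Lu and Yau (2022).
- Lemma C.1 uses the residual of an approximate eigenvector, in the manner of Davis and Kahan (1970). Divided differences of the filter, and the absorption of a fluctuation term into the variance, also occur in Kim et al. (2026).
- Lu et al. (2026) use Jensen's inequality to bound one part of the variance from below. We apply it to a different measure and obtain the whole lower bound.

### 1.2 Notations

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform probability measure on $\mathbb S^{d-1}$. On $\mathbb R^n$ we use $\langle\xi,\xi'\rangle_n=n^{-1}\sum_i\xi_i\xi_i'$. For a function $g$, put $g(X)=(g(x_i))_{i\le n}$ and $\|g\|_n=\|g(X)\|_n$.

We write $U\lesssim W$ if $U\le CW$ for all large $d$. We write $U\lesssim_{\mathbb P}W$ if, for each $\delta>0$, there are $C_\delta,D_\delta$ such that $\mathbb P(U\le C_\delta W)\ge1-\delta$ for $d\ge D_\delta$. The two-sided relations are $\asymp$ and $\asymp_{\mathbb P}$; the latter is the relation $\Theta_{d,\mathbb P}$ of Lu et al. (2026). A bound holds *uniformly* in a variable if one event and one constant serve for all its values. By Markov's inequality, $U\lesssim_{\mathbb P}\mathbb EU$ whenever $U\ge0$.

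Implicit constants depend only on the constants in the assumptions. They depend on $u$ only through $m$ and $\min\{u-m,1\}$, where $m$ is defined in Section 2.3.

## 2 Problem setting on the sphere

Let $X=(x_1,\dots,x_n)$ consist of independent uniform points of $\mathbb S^{d-1}$, and let $\mathbf y=f_\star(X)+\epsilon$. The target $f_\star\in L^2$ is deterministic and may depend on $d$; we fix a measurable representative. Given $X$, the $\epsilon_i$ are independent with mean zero and fixed variance $\sigma^2\in(0,\infty)$.

**Assumption 1.** $n\asymp d^\gamma$ for a fixed $\gamma>0$. We put $\ell=\lfloor\gamma\rfloor$.

### 2.1 Inner product kernels

**Assumption 2.** The kernel is $\mathscr K(x,x')=\sum_{i\ge0}a_i(x^\top x')^i$. The coefficients are fixed and nonnegative, $\kappa:=\sum_ia_i<\infty$, and $a_i>0$ for $i\le\ell+2$.

We recall some classical facts (Dai and Xu, 2013, Chapter 1). The space $L^2$ is the orthogonal sum of the spaces $\mathcal Y_k$ of spherical harmonics of degree $k\ge0$. Let $P_k$, $P_{\le k}$ and $P_{>k}$ be the associated projections. The dimension $N_k$ of $\mathcal Y_k$ is nondecreasing in $k$, and $N_k\asymp d^k$ for fixed $k$.

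Choose an orthonormal basis $(Y_{k,j})_{j\le N_k}$ of $\mathcal Y_k$, and let $Q_k(x,x')=N_k^{-1}\sum_jY_{k,j}(x)Y_{k,j}(x')$. The addition formula and orthonormality give, for a uniform point $z$,

$$Q_k(x,x)=1,\qquad \mathbb E_z\,Q_k(x,z)Q_k(z,x')=Q_k(x,x')/N_k.\tag{1}$$

By the Funk–Hecke formula, the integral operator of $\mathscr K$ acts on $\mathcal Y_k$ as a scalar $\mu_k\ge0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathscr K$. Mercer's theorem gives

$$\mathscr K=\sum_k\mu_kN_kQ_k,\qquad \sum_k\mu_kN_k=\kappa,\qquad \|h\|_{\mathcal H}^2=\sum_{k:\,\mu_k>0}\mu_k^{-1}\|P_kh\|^2.\tag{2}$$

The following standard estimate is proved in Appendix E.1.

**Proposition 2.1.** *For $0\le k\le\ell+1$, we have $\mu_k\asymp\sup_{j\ge k}\mu_j\asymp d^{-k}$.*

### 2.2 The interpolation space

The space $[\mathcal H]^s$ consists of the $f\in L^2$ such that $P_kf=0$ whenever $\mu_k=0$ and $\|f\|_{[\mathcal H]^s}^2=\sum_{k:\,\mu_k>0}\mu_k^{-s}\|P_kf\|^2$ is finite. Thus $[\mathcal H]^1=\mathcal H$. We write $f_k=P_kf_\star$.

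**Assumption 3.** $f_\star\in[\mathcal H]^s$ and $\|f_\star\|_{[\mathcal H]^s}^2\le R$, for fixed $s\ge0$ and $R>0$.

### 2.3 Spectral algorithms

**Definition 2.2.** Let $\varphi_\lambda:(0,\kappa]\to[0,\infty)$ be indexed by $\lambda\in\Lambda\subset(0,1]$, and put $\psi_\lambda(z)=1-z\varphi_\lambda(z)$. This is a *filter family of qualification* $\tau\in[1,\infty]$ if the following conditions hold, with positive constants independent of $\lambda$ and $z$.

- **(F1)** $\psi_\lambda$ is nonincreasing with values in $[0,1]$, and $C_1\le(z+\lambda)\varphi_\lambda(z)\le C_2$.
- **(F2)** $\psi_\lambda(z)\le C(r)(\lambda/z)^r$ for each finite $r\in[0,\tau]$.
- **(F3)** If $\tau=\infty$, then for each $b>0$ we have $\psi_\lambda(z)\ge c(b)$ when $z\le b\lambda$.

Two more conditions are imposed when $s>0$.

- **(F4)** If $\tau<\infty$, then $\psi_\lambda(z)\ge c(\lambda/z)^\tau$ when $z>\lambda$.
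- **(F5)** $\varphi_\lambda$ extends analytically to a neighborhood of the set $D_\lambda\subset\mathbb C$ below, and $|(w+\lambda)\psi_\lambda(w)|\le F\lambda$ on $D_\lambda$:
$$D_\lambda=\{\operatorname{Re}w\le\kappa,\ |\operatorname{Im}w|\le\operatorname{Re}w+\lambda/2\}\cup\{\operatorname{Re}w\ge\kappa,\ |w-\kappa|\le\kappa+\lambda/2\}.$$

Each of these conditions is required in Definition 2.2 or Appendix K.1 of Lu et al. (2026). We omit their remaining conditions, which we do not need.

For interpolation, set $\varphi_0(z)=1/z$ for $z>0$, so that (F1) also holds at $\lambda=0$. For every $\lambda\ge0$, set $\psi_\lambda(0)=1$. With $K=(\mathscr K(x_i,x_j))_{i,j}$, the estimator is

$$\hat f_\lambda=n^{-1}\mathscr K(\cdot,X)\,\varphi_\lambda(K/n)\,\mathbf y.$$

It does not depend on the finite value assigned to $\varphi_\lambda(0)$.

**Assumption 4.** Either $\lambda\in\Lambda$ and $\lambda\asymp d^{-u}$ for a fixed $u\in(0,\infty)$, or $\lambda=0$ and $u=\infty$.

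Define

$$v=\min\{u,\gamma\},\qquad m=\lfloor v\rfloor,\qquad t=\lambda+n^{-1},\qquad \mu_+=\sup_{k>m}\mu_k.$$

The integer $m$ is called $\tilde\ell$ in Lu et al. (2026). Since $m\le v<m+1\le\ell+1$, Proposition 2.1 gives

$$t\asymp d^{-v},\qquad t\lesssim\mu_k\quad(k\le m),\qquad \mu_+\asymp d^{-(m+1)}=o(t).\tag{3}$$

### 2.4 Nondegenerate signal

**Assumption 5.** For some $c_0>0$ and all large $d$, we have $\|f_k\|^2\ge c_0\mu_k^s$ for $k\in\{m,m+1\}$, and $\sum_{k\le m}\|f_k\|^2\ge c_0$.

## 3 Main results

The conditional excess risk is $\mathcal R_d(u;X)=\mathbb E\big[\|\hat f_\lambda-f_\star\|^2\mid X\big]$.

**Theorem 3.1** (Lu et al., 2026)**.** *Let Assumptions 1–5 hold, let the filter satisfy Definition 2.2, and put $\tilde s=\min\{s,2\tau\}$. Then*

$$\begin{aligned}\mathcal R_d(u;X)\asymp_{\mathbb P}{}&d^{\gamma-m-1-2\max\{\gamma-u,0\}}+d^{m-\gamma}+d^{-(m+1)s}\\&+\mathbf 1\{\tau<\infty,\,u<\infty\}\,d^{-2\tau u+(2\tau-\tilde s)m}+\mathbf 1\{\tau=\infty,\,u=m\}\,d^{-ms}.\end{aligned}\tag{4}$$

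By (3), the sum of the first two terms has the order of

$$V_d:=\frac{d^{-(m+1)}}{nt^2}+\frac{d^m}{n}.$$

For $s>0$, we obtain (4) by inserting Assumptions 3 and 5 into the next theorem. The case $s=0$, where (F5) is not assumed, takes a few lines in Appendix D.1.

**Theorem 3.2.** *Let Assumptions 1, 2 and 4 and conditions (F1) and (F5) hold. If $\|f_\star\|\lesssim1$, then*

$$\mathcal R_d(u;X)\asymp_{\mathbb P}V_d+\|P_{>m}f_\star\|^2+\sum_{k\le m}\psi_\lambda(\mu_k)^2\|f_k\|^2.\tag{5}$$

### 3.1 Two estimates for the design

Apart from Markov's inequality, the design enters through two lemmas. Both use only Assumptions 1 and 2, so neither involves $\lambda$, the filter or the target.

**Lemma 3.3** (Sampling inequality)**.** *Uniformly in $h\in\mathcal H$,*
$$\|h\|^2\lesssim_{\mathbb P}\|h\|_n^2+n^{-1}\|h\|_{\mathcal H}^2.$$

**Lemma 3.4.** *There is a constant $c>0$ such that $K\succeq cI_n$ with probability tending to one.*

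The usual obstacle for general filters is that the estimator is a function of the empirical covariance $T_X$, while the loss is defined by the population covariance. These operators do not commute. The right side of Lemma 3.3 equals $\langle h,(T_X+n^{-1})h\rangle_{\mathcal H}$, so after applying the lemma we only have to compare scalar functions of $T_X$.

Each component $f_k$ with $k\le m$ is an approximate eigenvector of $T_X$, because $T_Xf_k$ is an average of independent vectors with mean $\mu_kf_k$. It follows that replacing $\psi_\lambda(T_X)f_k$ by $\psi_\lambda(\mu_k)f_k$ causes a squared error of order at most $d^m/n$. The variance is at least of this order, so the error can be absorbed in both the upper and the lower bound.

### 3.2 Comparison with the original proof

| Step | Lu et al. (2026), Appendices D–G | This paper |
|---|---|---|
| Design | Quoted concentration of a low-degree Gram matrix and two tail matrices | Lemmas 3.3 and 3.4, both proved here |
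| Integer $\gamma$ | Separate estimates based on Tikhomirov (2018) | No separate case |
| Variance | Three spectral ranges, Woodbury identity, trace rearrangement | Operator norm bounds and Jensen's inequality |
| Bias | A five-term matrix decomposition; a contour argument with Bernstein inequalities and truncation; a further argument for $u<\gamma<1$ | One scalar inequality and one second moment |
| Assembly | Cases based on an optimal exponent given by fourteen formulas | Evaluation of the finite sum in (5) |

## 4 Conclusion

The learning curve on the sphere follows from a sampling inequality and a lower bound on the kernel matrix. No operator-norm comparison of the empirical and population filters is needed. Analyticity is used only to bound $\psi_\lambda'$ on the real axis, so both theorems remain true when (F5) is replaced by the derivative bound (S8). Because errors are absorbed into the variance, the method determines orders and does not identify leading constants.

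---

Appendix A introduces the operators. Appendices B and C prove Theorem 3.2, and Appendix D proves Theorem 3.1. They use Appendices E and F, which do not depend on Appendices A–D. The two quoted inequalities are stated in Appendix G.

## A Notations and a stability bound

In Appendices A–D we assume Assumptions 1, 2 and 4 and condition (F1). We abbreviate $\varphi=\varphi_\lambda$ and $\psi=\psi_\lambda$.

Let $S:\mathcal H\to(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$ be the sampling map $Sh=h(X)$. Its adjoint is $S^*\xi=n^{-1}\sum_i\xi_i\mathscr K(x_i,\cdot)$. Put

$$A=SS^*=K/n,\qquad T_X=S^*S,\qquad L=S^*\varphi(A).$$

Both $A$ and $T_X$ are positive semidefinite, with finite rank and trace $\kappa$. Their spectra therefore lie in $[0,\kappa]$. Since $\hat f_\lambda=L\mathbf y$,

$$\mathcal R_d(u;X)=\|b\|^2+\mathrm{var},\qquad b=f_\star-Lf_\star(X),\qquad \mathrm{var}=\mathbb E\big[\|L\epsilon\|^2\mid X\big].$$

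The singular value decomposition of $S$ gives $S^*\varphi(SS^*)S=I-\psi(S^*S)$, also when $\lambda=0$. Hence

$$h-Lh(X)=\psi(T_X)h\qquad(h\in\mathcal H).\tag{S1}$$

We work on the event of Lemma 3.4, since discarding its complement does not affect any relation $\lesssim_{\mathbb P}$. On this event, every eigenvalue $z$ of $A$ is at least $c/n$. Condition (F1) then gives

$$\varphi(z)\asymp(z+t)^{-1}\quad\text{on the spectrum of }A.\tag{S2}$$

**Lemma A.1.** *Uniformly in $\xi\in\mathbb R^n$, we have $\|L\xi\|\lesssim_{\mathbb P}\|\xi\|_n$. Moreover, for any deterministic $g\in L^2$,*

$$\|Lg(X)\|^2\lesssim_{\mathbb P}\|g\|^2,\qquad \|P_{>m}Lg(X)\|^2\lesssim_{\mathbb P}\frac{\mu_+}{t}\,\|g\|^2.\tag{S3}$$

*Proof.* From $0\le z\varphi(z)\le1$ and (S2),

$$\|L\xi\|_n=\|A\varphi(A)\xi\|_n\le\|\xi\|_n,\qquad \|L\xi\|_{\mathcal H}^2=\langle\xi,A\varphi(A)^2\xi\rangle_n\lesssim t^{-1}\|\xi\|_n^2.$$

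Since $nt\ge1$, Lemma 3.3 gives the first claim. By (2), we also have $\|P_{>m}L\xi\|^2\le\mu_+\|L\xi\|_{\mathcal H}^2$. Now take $\xi=g(X)$ and use $\mathbb E\|g\|_n^2=\|g\|^2$ to obtain (S3). ∎

## B Variance

**Theorem B.1.** $\mathrm{var}\asymp_{\mathbb P}V_d$.

*Proof.* Put $w_{k,j}=\mu_k\varphi(A)Y_{k,j}(X)$. Since $\langle\mathscr K(x,\cdot),Y_{k,j}\rangle=\mu_kY_{k,j}(x)$, we have $\langle L\xi,Y_{k,j}\rangle=\langle\xi,w_{k,j}\rangle_n$ for all $\xi$. Parseval's identity and (1) give, respectively,

$$\mathrm{var}=\frac{\sigma^2}{n}\sum_{k,j}\|w_{k,j}\|_n^2,\qquad \sum_j\|Y_{k,j}\|_n^2=N_k.\tag{S4}$$

**Upper bound.** We have $\|w_{k,j}\|_n^2=\langle Lw_{k,j},Y_{k,j}\rangle\le\|Lw_{k,j}\|$. By Lemma A.1, $\|w_{k,j}\|_n\lesssim_{\mathbb P}1$ uniformly in $(k,j)$. We use this for $k\le m$, and we use (S2) for $k>m$:

$$\sum_{k,j}\|w_{k,j}\|_n^2\lesssim_{\mathbb P}\sum_{k\le m}N_k+t^{-2}\sum_{k>m}\mu_k^2N_k\lesssim d^m+\kappa\mu_+t^{-2}\asymp nV_d.$$

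**Lower bound.** Fix $k\in\{m,m+1\}$. Define a measure $\nu$ on the spectrum of $A$ by

$$\int g\,d\nu=N_k^{-1}\sum_j\big\langle Y_{k,j}(X),\,g(A)Y_{k,j}(X)\big\rangle_n.$$

By (S4), it is a probability measure. Its mean is

$$\bar z=n^{-2}\sum_{i,i'}\mathscr K(x_i,x_{i'})Q_k(x_i,x_{i'})\ge0.$$

Each diagonal summand equals $\kappa$, and each off-diagonal summand has expectation $\mu_k$. Thus $\mathbb E\bar z\le\mu_k+\kappa/n$, and so $\bar z\lesssim_{\mathbb P}\mu_k+t$. By (S2) and Jensen's inequality,

$$\sum_j\|w_{k,j}\|_n^2\gtrsim\mu_k^2N_k\int\frac{d\nu(z)}{(z+t)^2}\ge\frac{\mu_k^2N_k}{(\bar z+t)^2}\gtrsim_{\mathbb P}\frac{\mu_k^2N_k}{(\mu_k+t)^2}.$$

By (3), the last expression has order $d^m$ for $k=m$, and order $d^{-(m+1)}t^{-2}$ for $k=m+1$. Adding these two contributions in (S4) completes the proof. ∎

## C Bias

**Lemma C.1.** *Under (F5), for each $k\le m$,*
$$\|\psi(T_X)f_k-\psi(\mu_k)f_k\|^2\lesssim_{\mathbb P}\frac{d^k}{n}\,\|f_k\|^2.$$

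*Proof.* Since $\mu_k>0$, we have $f_k\in\mathcal H$. Apply Lemma 3.3 to $h=(\psi(T_X)-\psi(\mu_k))f_k$, and then apply the scalar inequality of Lemma F.1 on the spectrum of $T_X$. This gives

$$\|h\|^2\lesssim_{\mathbb P}\big\langle f_k,\,(T_X+n^{-1})\big(\psi(T_X)-\psi(\mu_k)\big)^2f_k\big\rangle_{\mathcal H}\lesssim\frac{t}{\mu_k^2}\,\|T_Xf_k-\mu_kf_k\|_{\mathcal H}^2.$$

The vector $T_Xf_k=n^{-1}\sum_if_k(x_i)\mathscr K(x_i,\cdot)$ is an average of i.i.d. elements of $\mathcal H$. Each has mean $\mu_kf_k$ and expected squared norm $\kappa\|f_k\|^2$. Therefore

$$\mathbb E\|T_Xf_k-\mu_kf_k\|_{\mathcal H}^2\le\kappa\|f_k\|^2/n.$$

Finally, $t/\mu_k^2\lesssim1/\mu_k\asymp d^k$ by (3). ∎

*Proof of Theorem 3.2.* Put

$$g=f_\star-\sum_{k\le m}f_k,\qquad f_\psi=\sum_{k\le m}\psi(\mu_k)f_k,\qquad e=\sum_{k\le m}\big(\psi(T_X)-\psi(\mu_k)\big)f_k.$$

The right side of (5) equals $V_d+\|g\|^2+\|f_\psi\|^2$. By (S1),

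$$b=f_\psi+g+e-Lg(X).\tag{S5}$$

The sum defining $e$ has at most $\ell+1$ terms, and $\|f_\star\|\lesssim1$. Hence Lemma C.1 gives $\|e\|^2\lesssim_{\mathbb P}d^m/n\le V_d$.

**Upper bound.** By (S5) and (S3), $\|b\|^2\lesssim_{\mathbb P}\|f_\psi\|^2+\|g\|^2+V_d$. Adding the variance from Theorem B.1 gives the upper bound.

**Lower bound.** Since $\mu_+/t\to0$, (S3) shows that $\|P_{>m}Lg(X)\|\le\|g\|/2$ with probability tending to one. Applying $P_{>m}$ to (S5) on this event gives

$$\|g\|\le2\|b\|+2\|e\|.$$

Applying $P_{\le m}$ to (S5) and using (S3) again,

$$\|f_\psi\|\le\|b\|+\|e\|+\|Lg(X)\|\lesssim_{\mathbb P}\|b\|+\|e\|.$$

Consequently,

$$V_d+\|g\|^2+\|f_\psi\|^2\lesssim_{\mathbb P}V_d+\|b\|^2\lesssim_{\mathbb P}\mathcal R_d(u;X),$$

where the last step uses Theorem B.1. ∎

## D Learning curve

We now prove Theorem 3.1.

### D.1 The case $s=0$

The third term of (4) equals one, and the other terms are at most one. In particular $V_d\lesssim1$, and we must show that the risk has order one.

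Since $\|f_\star\|^2\le R$, applying (S3) to $f_\star$ gives $\|b\|\lesssim_{\mathbb P}1$. It also shows that $\|P_{>m}Lf_\star(X)\|\to0$ in probability. By Assumption 5, with probability tending to one,

$$\|b\|\ge\|P_{>m}f_\star\|-\|P_{>m}Lf_\star(X)\|\ge\sqrt{c_0}/2.$$

Together with Theorem B.1, this proves $\mathcal R_d(u;X)\asymp_{\mathbb P}1$. Conditions (F4) and (F5) were not used.

### D.2 The case $s>0$

We have $\|f_\star\|^2\le\kappa^sR$, so Theorem 3.2 applies. Assumptions 3 and 5 give

$$c_0\mu_{m+1}^s\le\|P_{>m}f_\star\|^2\le R\mu_+^s.$$

This term therefore has order $d^{-(m+1)s}$. It remains to evaluate $H=\sum_{k\le m}\psi(\mu_k)^2\|f_k\|^2$.

If $u=\infty$, then $H=0$ and both indicators in (4) vanish. Suppose $u<\infty$. For each finite $r\in[0,\tau]$, (F2) and Assumption 3 give

$$H\lesssim\lambda^{2r}\max_{k\le m}\mu_k^{s-2r}\asymp d^{-2ru+m\max\{2r-s,0\}}.\tag{S6}$$

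**Finite qualification.** Taking $r=\tau$ in (S6) bounds $H$ by a multiple of the fourth term of (4).

For the reverse bound, let $k\le m$ and $z=\max\{\mu_k,2\lambda\}$. For large $d$ we have $\lambda<z\le\kappa$, and $z\lesssim\mu_k$ by (3). Monotonicity and (F4) give $\psi(\mu_k)\ge\psi(z)\gtrsim(\lambda/\mu_k)^\tau$. Hence

$$H\gtrsim\lambda^{2\tau}\sum_{k\le m}\mu_k^{-2\tau}\|f_k\|^2\ge c_0\lambda^{2\tau}\max\{\mu_m^{s-2\tau},\kappa^{-2\tau}\}\asymp d^{-2\tau u+(2\tau-\tilde s)m}.$$

The two entries of the maximum come from the two parts of Assumption 5.

**Infinite qualification.** If $u>m$, take $r=s/(2\min\{u-m,1\})\ge s/2$ in (S6). Then $H\lesssim d^{-ms-2r(u-m)}\le d^{-(m+1)s}$, so $H$ is absorbed by the third term of (4).

If $u=m$, take $r=s/2$ to get $H\lesssim d^{-ms}$. In this case $\mu_m\asymp\lambda$, so (F3) and Assumption 5 give $H\gtrsim\|f_m\|^2\gtrsim d^{-ms}$. This is the last term of (4), and Theorem 3.1 is proved. ∎

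## E Kernel estimates on the sphere

### E.1 Proof of Proposition 2.1

For $j\ge k$, (2) gives $\mu_j\le\kappa/N_j\le\kappa/N_k\lesssim d^{-k}$.

For the lower bound, let $Y$ be a homogeneous harmonic polynomial of degree $k$. Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and let $|x|=1$. A Gaussian shift and the mean value property give

$$\mathbb E\,e^{\theta x^\top G}Y(G)=e^{\theta^2/2}\,\mathbb E\,Y(G+\theta x)=e^{\theta^2/2}\theta^kY(x).$$

Comparing coefficients of $\theta^k$ yields $\mathbb E(x^\top G)^kY(G)=k!\,Y(x)$. The length and direction of $G$ are independent, so the kernel $(x^\top x')^k$ acts on $\mathcal Y_k$ with eigenvalue

$$\frac{k!}{\mathbb E|G|^{2k}}=\frac{k!}{d(d+2)\cdots(d+2k-2)}\asymp d^{-k}.$$

All the kernels $(x^\top x')^i$ are positive semidefinite. Hence $\mu_k\gtrsim a_kd^{-k}$, and $a_k>0$ by assumption. ∎

### E.2 Proof of Lemma 3.3

Let

$$Z=\sup_{\|h\|_{\mathcal H}\le1}\Big|\,\|h\|_{L^1}-\frac1n\sum_i|h(x_i)|\,\Big|.$$

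The space $\mathcal H$ is separable and $\sup|h|\le\sqrt\kappa\,\|h\|_{\mathcal H}$, so the supremum may be taken over a countable set. With independent random signs $\eta_i$, Lemma G.2 gives

$$\mathbb EZ\le4\,\mathbb E\Big\|\frac1n\sum_i\eta_i\mathscr K(x_i,\cdot)\Big\|_{\mathcal H}\le4\sqrt{\kappa/n}.$$

Given $h\in\mathcal H$, write $h=p+r$ with $p=P_{\le\ell}h$. Hölder's inequality and Lemma G.1 give

$$\|p\|^3\le\|p\|_{L^1}\|p\|_{L^4}^2\le3^\ell\|p\|_{L^1}\|p\|^2.$$

Thus $\|p\|\le3^\ell\|p\|_{L^1}\le3^\ell(\|h\|_{L^1}+\|r\|)$. Since $\|h\|_{L^1}\le\|h\|_n+Z\|h\|_{\mathcal H}$, we obtain

$$\|h\|\le3^\ell\big(\|h\|_n+Z\|h\|_{\mathcal H}\big)+(3^\ell+1)\|r\|.$$

By (2) and Proposition 2.1, $\|r\|^2\lesssim d^{-(\ell+1)}\|h\|_{\mathcal H}^2\lesssim n^{-1}\|h\|_{\mathcal H}^2$. Also $Z\lesssim_{\mathbb P}n^{-1/2}$, and $Z$ does not depend on $h$. The lemma follows. ∎

### E.3 Proof of Lemma 3.4

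Write $Q=Q_{\ell+1}$ and $N=N_{\ell+1}$, and let $\Delta_{ij}=Q(x_i,x_j)\mathbf 1\{i\ne j\}$. Each $Q_k$ is positive semidefinite, so $K\succeq\mu_{\ell+1}N(I_n+\Delta)$. Since $\mu_{\ell+1}N\asymp1$, it suffices to show that $\|\Delta\|_{\mathrm{op}}\to0$ in probability.

Fix an integer $p$ with $p(\ell+1-\gamma)>\gamma$. For a word $\omega=(i_1,\dots,i_r)\in\{1,\dots,n\}^r$ with $1\le r\le2p$, set $i_{r+1}=i_1$ and

$$W(\omega)=\mathbb E\prod_{j=1}^rQ(x_{i_j},x_{i_{j+1}}).$$

Call $\omega$ *proper* if $i_j\ne i_{j+1}$ for all $j\le r$. By (1), the polynomial $Q(x,\cdot)$ has $L^2$ norm $N^{-1/2}$. Hölder's inequality and Lemma G.1 therefore give, with $B=(2p-1)^{p(\ell+1)}$,

$$|W(\omega)|\le BN^{-r/2}\qquad\text{for every proper }\omega.\tag{S7}$$

We claim that every word with $q$ distinct letters satisfies $|W(\omega)|\le BN^{1-q}$. We use induction on $r$. If $q=1$, then $W(\omega)=1$. If $q\ge2$, one of the following applies.

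- Two cyclically adjacent letters are equal. Deleting one of them changes neither $W$ nor $q$.
- Some letter occurs exactly once. Integrating over its point by (1) deletes the letter, lowers $q$ by one and produces a factor $1/N$.
- The word is proper and every letter occurs at least twice. Then $r\ge2q$, and (S7) gives the claim.

The quantity $\mathbb E\operatorname{tr}\Delta^{2p}$ is the sum of $W(\omega)$ over the proper words of length $2p$. At most $(2p)^{2p}n^q$ of them have $q$ distinct letters. Using (S7), the claim, and $n\le N$ for large $d$, we get

$$\mathbb E\|\Delta\|_{\mathrm{op}}^{2p}\le\mathbb E\operatorname{tr}\Delta^{2p}\lesssim\sum_{q=1}^{2p}n^qN^{-\max\{p,\,q-1\}}\lesssim n\Big(\frac nN\Big)^p\asymp d^{\gamma-p(\ell+1-\gamma)}\to0.$$

Markov's inequality completes the proof. ∎

## F A property of the filter

**Lemma F.1.** *Suppose that (F5) holds, or that $\lambda=0$. Then, for all $z\in[0,\kappa]$ and $\mu\in(0,\kappa]$,*
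$$(z+n^{-1})\big(\psi_\lambda(z)-\psi_\lambda(\mu)\big)^2\le C\,\frac{t}{\mu^2}\,(z-\mu)^2,$$
*where $C$ depends only on $F$.*

*Proof.* If $\lambda=0$, the left side vanishes for $z>0$ and equals $n^{-1}=t$ for $z=0$. The claim then holds with $C=1$.

Let $\lambda>0$ and put $\rho=(z+\lambda)/4$. The disc $|w-z|\le\rho$ lies in $D_\lambda$. Indeed, if $\operatorname{Re}w\le\kappa$, then $|\operatorname{Im}w|-\operatorname{Re}w\le2\rho-z\le\lambda/2$. If $\operatorname{Re}w\ge\kappa$, then $|w-\kappa|\le|w-z|\le\rho\le\kappa+\lambda/2$.

On this disc $|w+\lambda|\ge3\rho$, so $|\psi_\lambda(w)|\le F\lambda/(3\rho)$. Cauchy's estimate gives

$$|\psi_\lambda'(z)|\le\frac{6F\lambda}{(z+\lambda)^2}\qquad(0\le z\le\kappa).\tag{S8}$$

Integrating between $\mu$ and $z$,

$$|\psi_\lambda(z)-\psi_\lambda(\mu)|\le\frac{6F\lambda\,|z-\mu|}{(z+\lambda)(\mu+\lambda)}.$$

Square this bound and use $(z+n^{-1})\lambda^2/(z+\lambda)^2\le\lambda+n^{-1}=t$. ∎

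## G Auxiliary lemmas

**Lemma G.1** (Hypercontractivity; Beckner, 1992)**.** *Let $p$ be a polynomial of degree at most $k$, and let $q\ge2$. For the uniform probability measure on $\mathbb S^{d-1}$,*
$$\|p\|_{L^q}\le(q-1)^{k/2}\|p\|_{L^2}.$$

**Lemma G.2** (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12)**.** *Let $x_1,\dots,x_n$ be i.i.d., and let $\eta_1,\dots,\eta_n$ be independent uniform signs, independent of the $x_i$. For every countable, uniformly bounded class $\mathcal F$ of measurable functions,*
$$\mathbb E\sup_{h\in\mathcal F}\Big|\frac1n\sum_i|h(x_i)|-\mathbb E|h(x_1)|\Big|\le4\,\mathbb E\sup_{h\in\mathcal F}\Big|\frac1n\sum_i\eta_ih(x_i)\Big|.$$
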